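# On the Price of Uniform Optimality for MDPs under Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much is lost by not knowing the initial distribution of an ambiguity-averse Markov decision process (MDP), in which the transition kernel is random and returns are evaluated by a risk measure. Policies may use the whole history. For every law-invariant, monotone and normalized risk measure, we show that the worst-case loss is comparable to the distance from the risk measure to the nearest of three criteria: the essential infimum, the expectation and the essential supremum. The constants depend only on the discount factor, and no continuity is assumed. In particular, exactly these three criteria guarantee a policy that is optimal for all initial distributions. We then determine how many samples of the initial state suffice to plan near-optimally under a coherent risk measure. As a function of the number of states, this number is zero, bounded or linear. It is bounded for CVaR, and linear for every strict mixture of the expectation and the worst case, although each of these two criteria alone needs no samples.

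## 1 Introduction

In this paper, we ask how much a decision maker needs to know about where a Markov decision process (MDP) starts. When the transition kernel is known, no such knowledge is needed. Some stationary policy is *uniformly optimal*, that is, optimal for all initial distributions at once [12]. A treatment policy computed for one patient population therefore stays optimal for any other population with the same dynamics.

The situation changes when the kernel is uncertain. *Ambiguity-averse MDPs* [2] draw the kernel once from a prior and apply a risk measure to the resulting expected return. They include robust MDPs [15], multi-model MDPs [14], percentile optimization [4] and soft-robust MDPs [9]. Benyamine, Grand-Clément, Petrik, Jordan and Durmus [3] proved, under continuity assumptions, that only the essential infimum and the essential supremum guarantee uniformly optimal *stationary* policies. As they point out, the obstruction in their proof is stationarity: a stationary policy cannot learn the kernel. Their argument does not restrict history-dependent policies, which they propose as one way around the impossibility. To our knowledge, the cost of uniformity itself has not been studied in this model. Our main contributions are the following.

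1) We define the *price of uniform optimality* as the worst-case regret of the best history-dependent policy that is not told the initial distribution. We determine it for every risk measure, up to factors depending only on the discount factor. It is the distance to $\{\operatorname{ess\,inf},\mathbb E,\operatorname{ess\,sup}\}$ (Theorem 3.2). We obtain similar two-sided bounds for stationary policies and for correlated priors. The stationary case gives a quantitative form of the characterization in [3], without its continuity assumptions.

2) For *coherent* risk measures, we classify the number of samples from the initial distribution needed to reach a small regret. It is $0$, $\Theta(1)$ or $\Theta(|\mathcal S|)$ (Theorem 4.2). The last two cases are separated by the weight that the risk measure gives to events of vanishing probability.

Overall, unlimited memory adds exactly one criterion to the two found in [3], and accepting a small regret adds only small neighborhoods of the three.

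**Notation.** Random variables are defined on an atomless standard probability space. The set $L_c^\infty$ consists of the bounded ones whose support is an interval, and $\operatorname{osc}(X)=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$. We write $\leqslant_{st}$ for the usual stochastic order, $\Delta(\mathcal S)$ for the distributions on $\mathcal S$, and $\delta_s$ for the Dirac mass at $s$.

## 2 Preliminaries on Ambiguity-Averse MDPs

We use the model of [2, 3]. An *instance* $\mathsf M=(\mathcal S,\mathcal A,\nu,r,\gamma)$ has finite state and action sets, rewards $r\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal S}$, a discount factor $\gamma$, and a prior $\nu$ on $\Delta(\mathcal S)^{\mathcal S\times\mathcal A}$ with convex support. The kernel $\tilde P\sim\nu$ is drawn once and is not observed. The instance is *s-product* if the blocks $(\tilde P_s)_s$ are independent, and *sa-product* if the rows $(\tilde P_{sa})_{s,a}$ are independent.

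Let $\Pi_{\mathsf H}$ be the set of randomized history-dependent policies, and let $V^{\pi,P}(s)$ be the expected discounted reward of $\pi$ from $s$ under the kernel $P$. The *return* $\mu^\top V^{\pi,\tilde P}$ is a continuous function of $\tilde P$, so it belongs to $L_c^\infty$. All returns lie in a common interval of length $\operatorname{sp}(\mathsf M)=(\max r-\min r)/(1-\gamma)$, which we assume to be positive.

**Definition 2.1.** A *risk measure* is a map $\rho:L_c^\infty\to\mathbb R$ that is law-invariant, monotone, and normalized ($\rho(x)=x$ for constants). The distance between two risk measures is
$$d(\rho,\sigma)=\sup_{X\in L_c^\infty\text{ non-constant}}\frac{|\rho(X)-\sigma(X)|}{\operatorname{osc}(X)} .$$

Every risk measure lies between $\operatorname{ess\,inf}$ and $\operatorname{ess\,sup}$, so $d\leqslant1$. By quantile coupling, every risk measure is monotone for $\leqslant_{st}$. We write $\mathrm{CVaR}_\alpha$, with $\alpha\in[0,1)$, for the mean of the lowest $1-\alpha$ fraction of outcomes.

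**Definition 2.2.** The *optimal value* and the normalized *regret* are
$$F^\rho(\mu)=\sup_{\pi\in\Pi_{\mathsf H}}\rho(\mu^\top V^{\pi,\tilde P}),\qquad \operatorname{Reg}^\rho(\pi,\mu)=\frac{F^\rho(\mu)-\rho(\mu^\top V^{\pi,\tilde P})}{\operatorname{sp}(\mathsf M)} .$$
A policy is *uniformly optimal* if its regret is zero for every $\mu\in\Delta(\mathcal S)$.

The definitions immediately give
$$|\operatorname{Reg}^\rho(\pi,\mu)-\operatorname{Reg}^\sigma(\pi,\mu)|\leqslant 2d(\rho,\sigma).\tag{1}$$

We use three known facts.

- **(F1)** For $\operatorname{ess\,inf}$ and for $\operatorname{ess\,sup}$, every s-product instance has a uniformly optimal stationary policy ([15] and [3, Theorem 4.9]).
- **(F2)** For $\mathbb E$ and any prior, a uniformly optimal policy exists in $\Pi_{\mathsf H}$. Indeed, $\pi\mapsto\mathbb E\,V^{\pi,\tilde P}(s)$ is continuous on $\Pi_{\mathsf H}$, which is compact in the product topology. It thus has a maximizer $\pi_s$, and one follows $\pi_s$ when the first state is $s$.
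- **(F3)** For $\pi_1,\dots,\pi_N\in\Pi_{\mathsf H}$, some $\bar\pi\in\Pi_{\mathsf H}$ satisfies $V^{\bar\pi,P}=\frac1N\sum_iV^{\pi_i,P}$ for all $P$ (Kuhn's theorem). After each history, $\bar\pi$ weights $\pi_i$ by the product of the probabilities that $\pi_i$ gave to the past actions.

## 3 The Price of Uniform Optimality

We measure the loss of a decision maker who knows the instance and may use any amount of memory, but must choose a policy before $\mu$ is revealed.

**Definition 3.1.** The *price of uniform optimality* of $\rho$ is
$$R^{\mathrm s}_\gamma(\rho)=\sup_{\mathsf M}\ \inf_{\pi\in\Pi_{\mathsf H}}\ \sup_{\mu\in\Delta(\mathcal S)}\operatorname{Reg}^\rho(\pi,\mu),$$
where $\mathsf M$ ranges over the s-product instances with discount factor $\gamma$. Restricting to sa-product instances defines $R^{\mathrm{sa}}_\gamma(\rho)$.

Let $\mathcal E=\{\operatorname{ess\,inf},\mathbb E,\operatorname{ess\,sup}\}$. By (1), (F1) and (F2), one can replace $\rho$ with the nearest element of $\mathcal E$ and lose at most $2d(\rho,\mathcal E)$. Our main theorem shows that, in the worst case, no method does better by more than a constant factor.

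**Theorem 3.2.** *For every risk measure $\rho$ and every $\gamma\in(0,1)$,*
$$10^{-7}\gamma^3\,d(\rho,\mathcal E)\ \leqslant\ R^{\mathrm{sa}}_\gamma(\rho)\ \leqslant\ R^{\mathrm s}_\gamma(\rho)\ \leqslant\ 2\,d(\rho,\mathcal E).$$
*If $\rho$ is translation-invariant and positively homogeneous, $10^{-7}$ can be replaced with $1/1296$.*

Together with (F1) and (F2), this gives an exact characterization.

**Corollary 3.3.** *Fix $\gamma\in(0,1)$. For a risk measure $\rho$, the following are equivalent:*

*(i) Every s-product instance with discount factor $\gamma$ has a uniformly optimal policy in $\Pi_{\mathsf H}$.*

*(ii) Every sa-product instance with discount factor $\gamma$ has a uniformly optimal policy in $\Pi_{\mathsf H}$.*

*(iii) $\rho\in\{\operatorname{ess\,inf},\mathbb E,\operatorname{ess\,sup}\}$.*

For example, when $\gamma\geqslant1/2$, the soft-robust criterion $(1-\lambda)\mathbb E+\lambda\mathrm{CVaR}_\alpha$ has price $\Theta(\lambda\alpha)$, and $(1-\lambda)\mathbb E+\lambda\operatorname{ess\,inf}$ has price $\Theta(\min\{\lambda,1-\lambda\})$. The implied constants are absolute.

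We outline the lower bound here and prove it in Appendix A. Suppose that the price is small. We place an outside option in front of each starting state, worth slightly more or slightly less than that state. A single policy must then decide correctly both when the state is the only possible start and when it is one of many. This forces $F^\rho$ to be nearly affine in $\mu$. Tuning the outside option to the *largest* deviation from affinity makes the resulting bound linear in the price.

In instances without decisions, near-affinity says that $\rho$ nearly commutes with averages of independent variables. A stochastic-order comparison then shows that $\rho$ is close to a mixture
$$\sigma_{a,b,c}=a\operatorname{ess\,inf}+b\,\mathbb E+c\operatorname{ess\,sup},\qquad a,b,c\geqslant0,\quad a+b+c=1 .$$

Finally, we let two starting states share a later uncertain transition. The optimal policies from these two states disagree on which value of that transition is the worst, or the best. This makes the optimal value non-affine by $a(1-a)/8$, or by $c(1-c)/8$, so the mixture is nearly pure.

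**On the role of the discount factor.** The necessity results for robust MDPs in [3] are proved with $\gamma=0$. That choice cannot work here. First-period expected rewards from different states are independent under a product prior, and $\sigma_{a,b,c}$ is homogeneous and additive over independent variables. A myopic policy therefore shows that $R^{\mathrm s}_\gamma(\sigma_{a,b,c})\leqslant\gamma$. Hence Corollary 3.3 fails at $\gamma=0$, and the lower bound in Theorem 3.2 must vanish with $\gamma$.

**Stationary policies and correlated priors.** Restricting the policies, or enlarging the class of priors, removes elements from $\mathcal E$ but preserves the form of the result.

**Corollary 3.4.** *Let $\rho$ be a risk measure and $\gamma\in(0,1)$.*

*(i) Restrict the infimum in Definition 3.1 to stationary policies, or to Markovian policies, under either product structure. With $\mathcal E'=\{\operatorname{ess\,inf},\operatorname{ess\,sup}\}$, the resulting price lies between $10^{-9}\gamma^5d(\rho,\mathcal E')$ and $2d(\rho,\mathcal E')$.*

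*(ii) Keep $\Pi_{\mathsf H}$ and allow all priors with convex support. The resulting price lies between $10^{-9}\gamma^3d(\rho,\mathbb E)$ and $2d(\rho,\mathbb E)$.*

Part (i) contains the necessity direction of [3, Theorem 4.9]. It does not need non-expansiveness or one-sided continuity, and it applies at each fixed discount factor, whereas the proof in [3] lets $\gamma\to1$.

## 4 Planning from Samples of the Initial Distribution

Outside $\mathcal E$, some information about $\mu$ is needed. We now measure this information in samples, such as the initial states of past episodes. In this section $\rho$ is *coherent*: it is defined on all bounded random variables and is also translation-invariant, positively homogeneous and concave. Equalities between risk measures still refer to $L_c^\infty$.

**Definition 4.1.** The sample complexity $N_\gamma(\rho,n,\varepsilon)$ is the least $N\geqslant0$ with the following property. For every s-product instance with discount factor $\gamma$ and at most $n$ states, there is a map $\hat\pi:\mathcal S^N\to\Pi_{\mathsf H}$ such that
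$$\mathbf E\big[\operatorname{Reg}^\rho(\hat\pi(S_1,\dots,S_N),\mu)\big]\leqslant\varepsilon\quad\text{for all }\mu\in\Delta(\mathcal S),$$
where $\mathbf E$ is the expectation over independent samples $S_1,\dots,S_N\sim\mu$.

For an event $A$ of probability $p$, let $\varphi(p)=-\rho(-\mathbb 1_A)$. This function is non-decreasing. We call
$$w(\rho)=\lim_{p\downarrow0}\varphi(p)\in[0,1]$$
the *worst-case weight* of $\rho$. It is $0$ for CVaR and for the soft-robust criterion, and $\lambda$ for $(1-\lambda)\mathbb E+\lambda\operatorname{ess\,inf}$.

**Theorem 4.2.** *Let $\rho$ be coherent and $\gamma\in(0,1)$. For every sufficiently small fixed $\varepsilon>0$, as $n\to\infty$,*
$$N_\gamma(\rho,n,\varepsilon)=\begin{cases}0&\text{if }\rho\in\{\mathbb E,\operatorname{ess\,inf}\},\\ \Theta(1)&\text{if }\rho\notin\{\mathbb E,\operatorname{ess\,inf}\}\text{ and }w(\rho)=0,\\ \Theta(n)&\text{if }\rho\notin\{\mathbb E,\operatorname{ess\,inf}\}\text{ and }w(\rho)>0.\end{cases}$$
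*For $\rho=(1-\lambda)\mathbb E+\lambda\mathrm{CVaR}_\alpha$ with $\lambda\in[0,1]$, we have $N_\gamma(\rho,n,\varepsilon)\leqslant\lceil 4/((1-\alpha)\varepsilon^2)\rceil$ for all $n$ and $\varepsilon$.*

Thus two natural ways of interpolating between the mean and the worst case behave differently. Under CVaR, one can plan without seeing most of the possible starting states. Under a strict mixture, one needs as many samples, up to a constant, as it takes to learn $\mu$ in total variation.

The proof is in Appendix B. The bounded case adapts the primal-dual method of Agrawal and Devanur [1]. We run online gradient descent [16] on a reweighting of the prior. By (F2), the best response to a reweighted prior does not depend on $\mu$, so each step needs only one sample. The linear lower bound applies Theorem 3.2 to many independent copies of one instance. Averaging over the copies turns $\rho$ into $w\operatorname{ess\,inf}+(1-w)\mathbb E$, under which the regrets of the unsampled copies add up.

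## 5 Discussion

Table 1 summarizes the characterizations of Section 3.

*Table 1: Criteria with zero price at a fixed $\gamma\in(0,1)$. In each row, the price of any risk measure is comparable to its distance from the listed set.*

| Policies | Priors | Zero price | Result |
|---|---|---|---|
| history-dependent | s- or sa-product | $\operatorname{ess\,inf},\ \mathbb E,\ \operatorname{ess\,sup}$ | Thm. 3.2 |
| stationary or Markovian | s- or sa-product | $\operatorname{ess\,inf},\ \operatorname{ess\,sup}$ | Cor. 3.4 (i), extending [3] |
| history-dependent | correlated | $\mathbb E$ | Cor. 3.4 (ii) |

**Connection to dynamic programming.** The set $\mathcal E$ also appears in [2, Theorem 4.4], as the criteria that satisfy Bellman equations when the kernel is resampled at every period. For the static kernels studied here, the expectation violates those equations [2]. The equivalence between dynamic programming and uniform optimality found in [3] is therefore specific to stationary policies, and the expectation is the only exception once memory is allowed.

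**Connection to additive statistics.** Mu, Pomatto, Strack and Tamuz [11] characterize the monotone statistics that are exactly additive over independent variables, and relate additivity to making separate decisions separately. Adding scale invariance leads to the mixtures $\sigma_{a,b,c}$, as shown in [2] and, for games, in [13]. The exact case of our Lemma A.4 is thus essentially known. We need a stable version, which we prove directly without the representation theorem of [11]. Our outside options play a role similar to the linear perturbations in [3, Lemma A.1]. The form of Theorem 3.2 follows quantitative versions of Arrow's theorem [8]. Recent work on policy portfolios [5, 10] studies a different regret, measured against the optimal policy of the realized model.

**Limitations.** We have not optimized the constants or the powers of $\gamma$. The price is a worst case over instances of all sizes and reward scales. For a non-homogeneous criterion such as the entropic risk measure, the loss on a fixed small reward range can be much lower. Theorem 4.2 is tight in $n$, but we do not claim that its dependence on $\varepsilon$ is optimal. It counts samples rather than computation, and its algorithm calls a Bayes-optimal planner.

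## 6 Conclusion

Under epistemic uncertainty, ignoring the initial distribution is free for exactly three criteria. For every other criterion, the worst-case cost is comparable to the distance from these three. For coherent criteria with positive cost, a number of samples independent of the state space makes the cost small if and only if the worst-case weight is zero. A natural next step is to extend this second classification to non-concave criteria such as the Value-at-Risk.

## A Proofs for Section 3

### A.1 Proof of Theorem 3.2

The upper bound follows from (1), (F1) and (F2). The middle inequality holds because sa-product instances are s-product. For the lower bound, fix any
$$\varepsilon>\gamma^{-3}R^{\mathrm{sa}}_\gamma(\rho).$$
We show that $d(\rho,\mathcal E)\leqslant10^7\varepsilon$.

**Step 1: reduction to problems with terminal payoffs.** A *$k$-stage problem* has disjoint finite layers $\mathcal S_0,\dots,\mathcal S_k$. Each state outside $\mathcal S_k$ has one or two available actions, which lead to the next layer. The transition vectors are independent across state-action pairs and have convex supports. Each terminal state $s\in\mathcal S_k$ has a payoff $x(s)$.

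The return of a history-dependent policy from an *entry state* $s\in\mathcal S_0$ is its expected payoff given the kernel. Let $\mathcal C_s$ be the set of these returns. A policy remembers its entry state, so every family $(Y_s)\in\prod_s\mathcal C_s$ is achieved by a single policy. The optimal value is therefore
$$F^\rho(\mu)=\sup_{Y_s\in\mathcal C_s}\rho\Big(\sum_s\mu_sY_s\Big),\qquad\mu\in\Delta(\mathcal S_0).$$

We use two shorthands. A payoff may be collected early, which means passing through a chain of deterministic states. An action *pays* a variable $X\in L_c^\infty$ with values in $[x_0,x_1]$ if it leads to payoff $x_1$ with probability $(X-x_0)/(x_1-x_0)$, and to payoff $x_0$ otherwise.

**Lemma A.1.** *In every problem with $k\leqslant4$ stages and payoffs in an interval of length $L$, there are $Y_s\in\mathcal C_s$ such that $\rho(\sum_s\mu_sY_s)\geqslant F^\rho(\mu)-\varepsilon L$ for all $\mu\in\Delta(\mathcal S_0)$.*

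*Proof.* Let the interval be $[x_0,x_0+L]$. We may assume that the payoffs are not all equal. Build a two-action instance by making the terminal states absorbing and sending each unavailable action to a new absorbing sink. Set
$$r(\cdot,\cdot,s')=(1-\gamma)\big[x_0+\gamma^{1-k}(x(s')-x_0)\big]\quad\text{for }s'\in\mathcal S_k,$$
and $r(\cdot,\cdot,s')=(1-\gamma)x_0$ for all other $s'$. A trajectory from $\mathcal S_0$ has discounted reward $x(s')$ if it reaches $s'\in\mathcal S_k$, and $x_0$ if it reaches the sink.

This instance is sa-product, has convex support, and satisfies $\operatorname{sp}(\mathsf M)\leqslant\gamma^{-3}L$. By the choice of $\varepsilon$, some policy loses at most $\varepsilon L$ for every $\mu$.

It remains to remove the unavailable actions. Given any policy, condition each of its action distributions on the available actions, choosing an arbitrary available action when they have probability zero. Under every kernel, each path to a terminal state becomes at least as likely, so returns do not decrease. By monotonicity, the instance and the problem have the same optimal values, and the conditioned policy has the required guarantee. □

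The remaining steps use only the conclusion of Lemma A.1. This conclusion is preserved when $\rho$ is replaced with
$$X\mapsto\big(\rho(LX+x_0)-x_0\big)/L,\qquad L>0,\ x_0\in\mathbb R.\tag{2}$$
We may therefore rescale any interval to $[0,1]$.

**Step 2: mixing with constants.** Let $\eta$ be the smallest number such that
$$\big|\rho(\lambda X+(1-\lambda)y)-\lambda\rho(X)-(1-\lambda)y\big|\leqslant\eta L\tag{3}$$
whenever $\lambda\in[0,1]$, and $X\in L_c^\infty$ and the constant $y$ lie in a common interval of length $L$. We have $\eta\leqslant1$, and $\eta$ is unchanged by (2).

**Lemma A.2.** $\eta\leqslant499\,\varepsilon$.

*Proof.* Take $X$ and $y$ in $[0,1]$ and $\lambda\in(0,1]$, and let $\zeta$ be the left side of (3). Define $z_1,z_2\in[0,1]$ by
$$\rho(X)=z_1,\qquad\rho(\lambda X+(1-\lambda)y)=\lambda z_2+(1-\lambda)y .$$
Then $\zeta=\lambda|z_1-z_2|$. Put $z=(z_1+z_2)/2$ and
$$h_x(u)=\rho\big(x+u(X-z)\big)-x .$$
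We have $h_z(1)=(z_1-z_2)/2$ and $h_{\lambda z+(1-\lambda)y}(\lambda)=\lambda(z_2-z_1)/2$. Hence there are $x_\pm\in[0,1]$ and $u_\pm\in(0,1]$ with
$$h_{x_+}(u_+)\geqslant\zeta/2,\qquad h_{x_-}(u_-)\leqslant-\zeta/2 .$$

The variable $x+u(X-z)$ and the constant $x$ lie in an interval of length $u$. So (3) gives $h_x(tu)\leqslant t\,h_x(u)+\eta u$ for $t\in[0,1]$. Applying this twice, with $\sqrt t$ in place of $t$, yields
$$h_x(tu)\leqslant t\,h_x(u)+2\eta\sqrt t,\qquad t,u\in[0,1].\tag{4}$$

Consider the one-stage problem with three entry states. The first offers a choice between paying $0$ and paying $72(X-z)$. The second pays $2$ and the third pays $0$. All payoffs lie in an interval of length $74$. Let $t$ be the probability with which the policy of Lemma A.1 chooses $72(X-z)$. For $v\in[0,36]$ and $x\in[0,1]$, give the first two states the weights $v/72$ and $x/2$. Comparing with the two deterministic policies gives
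$$h_x(tv)\geqslant\max\{0,h_x(v)\}-74\varepsilon.\tag{5}$$
There are two cases.

- If $t\geqslant1/36$, use (5) with $x=x_-$ and $v=u_-/t$. This gives $\zeta\leqslant148\varepsilon$.
- If $t<1/36$, use (5) with $x=x_+$ and $v=u_+$, together with (4). This gives $(1-t)h_{x_+}(u_+)\leqslant2\eta\sqrt t+74\varepsilon$, so $\frac{35}{72}\zeta\leqslant\frac\eta3+74\varepsilon$.

In both cases $35\zeta\leqslant24\eta+5328\varepsilon$. Taking the supremum over $X,y,\lambda$ and all rescalings (2) gives $11\eta\leqslant5328\varepsilon$. □

**Step 3: the optimal value is nearly affine.** Set $e=2\varepsilon+2\eta$ and $\kappa=4e$, so that $\kappa\leqslant4000\varepsilon$. Define
$$G^\rho(\mu)=F^\rho(\mu)-\sum_s\mu_sF^\rho(\delta_s).$$

**Lemma A.3.** *In every problem with at most three stages and payoffs in $[0,1]$, we have $|G^\rho(\mu)|\leqslant\kappa$ for all $\mu$.*

*Proof.* Write $G=G^\rho$, and note that $|G|\leqslant1$ and $G(\delta_s)=0$. For $\theta\in[-1/2,1/2]$, let $y_s=F^\rho(\delta_s)+\theta$. In front of each entry state $s$, add a new entry state that offers a choice between collecting $y_s$ and moving to $s$. The new problem has at most four stages, and its payoffs lie in an interval of length $2$. Lemma A.1 provides returns $(1-t_s)y_s+t_sY_s$, with $t_s\in[0,1]$ and $Y_s\in\mathcal C_s$, that lose at most $2\varepsilon$ for every $\mu$.

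Fix $\mu$. Let $\tau=\sum_s\mu_st_s$ and $\mu'_s=\mu_st_s/\tau$, with $\mu'=\mu$ if $\tau=0$. By (3), the value of this policy at $\mu$ is at most
$$\tau F^\rho(\mu')+\sum_s\mu_s(1-t_s)y_s+2\eta=\sum_s\mu_sy_s+\tau\big(G(\mu')-\theta\big)+2\eta .$$
By always or never taking the outside option, we see that the new optimal value is at least $\sum_s\mu_sy_s+\max\{0,G(\mu)-\theta\}$. Therefore
$$\max\{0,G(\mu)-\theta\}\leqslant\tau\big(G(\mu')-\theta\big)+e.\tag{6}$$
At $\mu=\delta_s$, this reads
$$\max\{0,-\theta\}\leqslant-t_s\theta+e.\tag{7}$$

*Upper bound.* Take $\theta=\frac12\sup G\geqslant0$. By (7), $t_s\theta\leqslant e$ for all $s$, so $\tau\theta\leqslant e$. Since $G(\mu')-\theta\leqslant\theta$, (6) gives $G(\mu)-\theta\leqslant2e$ for all $\mu$. Taking the supremum gives $\theta\leqslant2e$, that is, $\sup G\leqslant\kappa$.

*Lower bound.* Suppose that $G(\mu^\star)=-2g$ with $g>2e$, and take $\theta=-g$. By (7), $(1-t_s)g\leqslant e$, so $t_s>1/2$ for all $s$. Choose $\mu_s$ proportional to $\mu^\star_s/t_s$. Then $\mu'=\mu^\star$ and $\tau>1/2$, and (6) gives $\tau g\leqslant e$. This contradicts $g>2e$. □

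**Step 4: $\rho$ is close to a mixture.** Apply Lemma A.3 to one-stage problems without choices. For independent $[0,1]$-valued $X_1,\dots,X_n\in L_c^\infty$ and any probability vector $\mu$, we obtain
$$\Big|\rho\Big(\sum_i\mu_iX_i\Big)-\sum_i\mu_i\rho(X_i)\Big|\leqslant\kappa.\tag{8}$$

**Lemma A.4.** *If a risk measure $\rho$ satisfies (8), then there is a probability vector $(a,b,c)$ such that $|\rho(X)-\sigma_{a,b,c}(X)|\leqslant2\kappa$ for all $[0,1]$-valued $X\in L_c^\infty$.*

*Proof.* For $p,q\in(0,1)$, take independent variables
$$U_p\sim(1-p)\delta_0+p\operatorname{Unif}[0,1],\qquad W_q\sim(1-q)\delta_1+q\operatorname{Unif}[0,1].$$
By stochastic monotonicity, $\rho(U_p)$ decreases to a limit $c$ as $p\downarrow0$, and $\rho(W_q)$ increases to a limit $1-a$ as $q\downarrow0$. Since $U_p\leqslant_{st}W_q$, we have $0\leqslant c\leqslant1-a\leqslant1$. Put $b=1-a-c$.

Let $X$ have essential infimum $\ell$, mean $m$ and essential supremum $u$. Let $\bar X_n$ be the average of $n$ independent copies of $X$. Fix $p,\delta\in(0,1)$. By the law of large numbers, we can choose $n$ with $\mathbb P(\bar X_n>m+\delta)\leqslant p\delta/2$. Then set
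$$q=\min\{1/2,\ \mathbb P(\bar X_n\leqslant\ell+\delta)\}>0,\qquad T=\ell+(m-\ell)W_q+(u-m)U_p .$$

We claim that $\bar X_n\leqslant_{st}T+\delta$, that is, $\mathbb P(\bar X_n>x+\delta)\leqslant\mathbb P(T>x)$ for all $x$. If $x<\ell$, the right side is $1$. If $x\geqslant u-\delta$, the left side is $0$. For $\ell\leqslant x<u-\delta$, there are two cases.

- If $x<m$, then $\mathbb P(T>x)\geqslant\mathbb P(W_q=1)=1-q\geqslant\mathbb P(\bar X_n>\ell+\delta)$.
- If $x\geqslant m$, then $\mathbb P(T>x)\geqslant\mathbb P(W_q=1,\ U_p\geqslant1-\delta)\geqslant p\delta/2\geqslant\mathbb P(\bar X_n>m+\delta)$.

In each case the last term is at least $\mathbb P(\bar X_n>x+\delta)$, which proves the claim.

Both $\bar X_n/(1+\delta)$ and $(T+\delta)/(1+\delta)$ are convex combinations of independent $[0,1]$-valued variables, where we include the constants $0$ and $1$. Monotonicity and two applications of (8) give
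$$\rho(X)\leqslant\ell+\delta+(m-\ell)(1-a)+(u-m)\rho(U_p)+2\kappa(1+\delta).$$
Letting $p,\delta\to0$ yields $\rho(X)\leqslant a\ell+bm+cu+2\kappa$.

For the reverse inequality, note that $\rho^*(X)=1-\rho(1-X)$ also satisfies (8), with the limits $a$ and $c$ exchanged. Apply the bound just proved to $\rho^*$ and $1-X$. □

**Step 5: the mixture is nearly pure.** Let $\sigma=\sigma_{a,b,c}$. In every three-stage problem with payoffs in $[0,1]$, Lemma A.4 gives $|F^\sigma-F^\rho|\leqslant2\kappa$. With Lemma A.3, we obtain
$$|G^\sigma(\mu)|\leqslant5\kappa.\tag{9}$$

**Lemma A.5.** $a(1-a)\leqslant40\kappa$ *and* $c(1-c)\leqslant40\kappa$.

*Proof.* Consider the following three-stage problem, with entry states $s_1,s_2$ and independent uncertain probabilities $Z_1,Z_2,Q,W$.

- From $s_i$, move to the state Shared with probability $Z_i$. Otherwise collect $o_i$.
- From Shared, move to the state Choice with probability $Q$. Otherwise collect $v$.
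- At Choice, one action pays $1/2$ and the other pays $W$.

A policy is described by $(t_1,t_2)$, where $t_i$ is the probability of choosing $W$ after entering at $s_i$. Its return from $s_i$ is $Y_i(t_i)$, where
$$Y_i(t)=(1-Z_i)o_i+Z_iB(t),\qquad B(t)=(1-Q)v+Q\Big(\frac{1-t}2+tW\Big).$$
For a parameter $\theta\in(0,1)$, let the supports of $Z_1,Z_2,Q,W$ be $[0,\theta]$, $[\theta,1]$, $[0,1]$ and $[0,1]$.

Returns are affine in each of the four variables separately. The mean of a return is thus its value at the four means, while its essential infimum and supremum depend only on the supports. Each of the four means can be any interior point of its support, and the value of $\sigma$ is continuous in these means, uniformly in $(t_1,t_2)$. Hence (9) remains valid when the means are set to endpoints. We set $\mathbb EZ_1=0$ and $\mathbb EZ_2=\mathbb EQ=1$, and we write $\bar\mu=(1/2,1/2)$.

*Part I: the weight on the worst case.* We may assume that $0<a<1$. Take $\theta=1-a$, $v=1/4$, $o_1=1$, $o_2=0$ and $\mathbb EW=1$. Then $B(t)$ has minimum $\beta(t)=\min\{1/4,(1-t)/2\}$, and its mean and maximum both equal $(1+t)/2$. Also $B(0)+B(1)=1/2+QW$. The minima below are attained with $Z_1=Z_2=\theta$.

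| Return | minimum | mean and maximum |
|---|---|---|
| $Y_1(t)$ | $1-\theta+\theta\beta(t)$ | $1$ |
| $Y_2(t)$ | $\theta\beta(t)$ | $(1+t)/2$ |
| $Y_1(0)+Y_2(1)$ | $1-\theta/2$ | $2$ |

Since $b+c=\theta$, we get, for all $t$,
$$\sigma(Y_1(t))\leqslant1-\tfrac34a\theta,\qquad\sigma(Y_2(t))\leqslant\theta,\qquad\sigma(Y_1(0)+Y_2(1))=1+\theta-\tfrac12a\theta .$$
Hence $G^\sigma(\bar\mu)\geqslant a\theta/8$, and (9) gives $a(1-a)\leqslant40\kappa$.

*Part II: the weight on the best case.* We may assume that $0<c<1$. Take $\theta=1-c$, $v=3/4$, $o_1=0$, $o_2=1$ and $\mathbb EW=0$. Then $B(t)$ has maximum $\max\{3/4,(1+t)/2\}$, and its minimum and mean both equal $(1-t)/2$. The maximum of $B(t_1)+B(t_2)$ is $\max\{3,\,2+t_1+t_2\}/2\leqslant(3+t_2)/2$. The maxima below are attained with $Z_1=Z_2=\theta$.

| Return | minimum and mean | maximum |
|---|---|---|
| $Y_1(1)$ | $0$ | $\theta$ |
| $Y_2(0)$ | $1/2$ | $1-\theta/4$ |
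| $Y_1(t_1)+Y_2(t_2)$ | $(1-t_2)/2$ | at most $1+\theta(1+t_2)/2$ |

Since $a+b=\theta$, we get, for all $t_1,t_2$,
$$\sigma(Y_1(1))+\sigma(Y_2(0))=\tfrac\theta2+c+\tfrac34c\theta,\qquad\sigma(Y_1(t_1)+Y_2(t_2))\leqslant\tfrac\theta2+c+\tfrac12c\theta .$$
Hence $G^\sigma(\bar\mu)\leqslant-c\theta/8$, and (9) gives $c(1-c)\leqslant40\kappa$. □

**Step 6: conclusion.** By Lemma A.5, each of $a$ and $c$ is within $80\kappa$ of $\{0,1\}$. So one of $a,b,c$ is at least $1-160\kappa$. By Lemma A.4 and the rescaling (2), every compact interval $J$ of positive length has some $\sigma_J\in\mathcal E$ with
$$|\rho(X)-\sigma_J(X)|\leqslant162\kappa|J|\quad\text{for all $J$-valued }X\in L_c^\infty.\tag{10}$$

If $486\kappa\geqslant1$, then $d(\rho,\mathcal E)\leqslant1\leqslant486\kappa$. Suppose instead that $486\kappa<1$, and let $J\subset J'$ with $|J'|\leqslant2|J|$. By (10), $\sigma_J$ and $\sigma_{J'}$ differ by at most $486\kappa|J|<|J|$ on $J$-valued variables. For two distinct elements of $\mathcal E$, the supremum of this difference is $|J|$, as rescaled copies of $U_p$ and $W_q$ show. Hence $\sigma_J=\sigma_{J'}$.

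Any two intervals lie in a common one, which is reached from each by finitely many such enlargements. So $\sigma_J$ does not depend on $J$. Taking $J$ to be the support of $X$ in (10) gives $d(\rho,\mathcal E)\leqslant162\kappa$.

In both cases $d(\rho,\mathcal E)\leqslant486\cdot4000\,\varepsilon\leqslant10^7\varepsilon$. Letting $\varepsilon$ decrease to $\gamma^{-3}R_\gamma^{\mathrm{sa}}(\rho)$ proves the lower bound.

If $\rho$ is translation-invariant and positively homogeneous, then $\eta=0$ and $\kappa=8\varepsilon$. In this case (10) for $J=[0,1]$ already gives $d(\rho,\mathcal E)\leqslant162\kappa=1296\varepsilon$. □

### A.2 Proof of Corollary 3.4

Let $R'$ be the price in question, and put $\mathcal E'=\{\mathbb E\}$ in part (ii). The upper bounds follow from (1), (F1) and (F2).

For the lower bounds, suppose that $R'(\sigma)\geqslant\beta$ for all $\sigma\in\mathcal E\setminus\mathcal E'$, where $\beta\in(0,1]$. We claim that
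$$R'(\rho)\geqslant10^{-7}\gamma^3\,\frac\beta4\,d(\rho,\mathcal E').$$
If $d(\rho,\mathcal E)=d(\rho,\mathcal E')$ or $d(\rho,\mathcal E)\geqslant\beta/4$, this follows from $R'\geqslant R_\gamma^{\mathrm{sa}}$ and Theorem 3.2. Otherwise $\rho$ is within $\beta/4$ of an element of $\mathcal E\setminus\mathcal E'$, and (1) gives $R'(\rho)\geqslant\beta/2$. It remains to find $\beta$.

*(i) We may take $\beta=\gamma^2/24$.* We use a two-action case of the instance in [3, Figure 2]. From Start, the first action leads to Win with probability $X\sim\operatorname{Unif}[0,1]$, and the second leads to Win with probability $1/2$. Otherwise the process moves to Lose. Both states return to Start. The reward is $1$ on entering Win and $0$ otherwise.

From Start, every Markovian policy earns $1/2$ per visit in expectation. Now consider the policy that plays the first action once, keeps it forever after a win, and switches forever after a loss. Since $\mathbb E[X\mid\text{win}]=2/3$, it earns $7/12$ in expectation at each later visit. Every Markovian policy thus has normalized regret at least
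$$(1-\gamma)\frac{\gamma^2}{12(1-\gamma^2)}\geqslant\frac{\gamma^2}{24}.$$

*(ii) We may take $\beta=1/8$.* Let $X\sim\operatorname{Unif}[0,1]$. State $s_1$ offers a choice between paying a constant $y$ and paying $X$. State $s_2$ offers a choice between paying $y$ and paying $1-X$. The rewards of Lemma A.1 with $k=1$ give an instance with convex support and $\operatorname{sp}(\mathsf M)=1$. Let $t_i$ be the probability of the uncertain action at $s_i$.

For $\operatorname{ess\,inf}$, take $y=1/4$. The regret at $\delta_{s_i}$ is $t_i/4$. If both $t_i<1/2$, then at $\mu=(1/2,1/2)$ the policy has mean return below $3/8$, while the constant return $1/2$ is achievable.

For $\operatorname{ess\,sup}$, take $y=3/4$. The regret at $\delta_{s_i}$ is $(1-t_i)/4$. If both $t_i>1/2$, take $\mu$ proportional to $(t_2,t_1)$. The return is then the constant $3/4-(\mu_1t_1+\mu_2t_2)/4<5/8$, while $3/4$ is achievable. □

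## B Proofs for Section 4

We use two standard properties of a law-invariant coherent $\rho$ (see [7] and [6, Sections 4.3 and 4.5]).

- There is a set $\mathcal Q$ of probability densities with $\rho(X)=\inf_{q\in\mathcal Q}\mathbb E[qX]$ for all bounded $X$.
- We have $\rho(X)\leqslant\rho(\mathbb E[X\mid\mathcal G])$ for every sub-$\sigma$-field $\mathcal G$.

Regret is unchanged by increasing affine transformations of the rewards. We therefore assume that $\operatorname{sp}(\mathsf M)=1$ and that all returns lie in $[0,1]$. Changing $\mu$ to $\mu'$ then changes each return by at most $\|\mu-\mu'\|_1/2$, so
$$|\operatorname{Reg}^\rho(\pi,\mu)-\operatorname{Reg}^\rho(\pi,\mu')|\leqslant\|\mu-\mu'\|_1.\tag{11}$$

**Lemma B.1.** *For $\Lambda\geqslant1$, let $\tau_\Lambda=\sup_{q\in\mathcal Q}\mathbb E(q-\Lambda)^+$. Then $\tau_\Lambda\leqslant\varphi(1/\Lambda)$. For every instance and every $N\geqslant1$, there is a map $\hat\pi:\mathcal S^N\to\Pi_{\mathsf H}$ whose expected regret is at most $\tau_\Lambda+2\sqrt{\Lambda/N}$ for every $\mu$.*

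*Proof.* For $q\in\mathcal Q$, the event $A=\{q>\Lambda\}$ has probability at most $1/\Lambda$. Thus $\mathbb E(q-\Lambda)^+\leqslant\mathbb E[q\mathbb 1_A]\leqslant\varphi(1/\Lambda)$.

Work in $L^2$, and let $\mathcal K$ be the closed convex hull of $\{\min(q,\Lambda):q\in\mathcal Q\}$. Its elements are non-negative and have norm at most $\sqrt\Lambda$. For every $[0,1]$-valued $X$,
$$\rho(X)-\tau_\Lambda\leqslant\inf_{q\in\mathcal K}\langle q,X\rangle\leqslant\rho(X).\tag{12}$$

Let $q_1$ be the projection of $0$ onto $\mathcal K$, and let $h=\sqrt{\Lambda/N}$. For $i=1,\dots,N$, do the following.

1. Choose $\pi_i$ that maximizes $\langle q_i,V^{\pi,\tilde P}(s)\rangle$ for all $s$ simultaneously. It exists by (F2), applied to the prior reweighted by $q_i$. Any policy will do if $q_i=0$.
2. Set $g_i=V^{\pi_i,\tilde P}(S_i)\in L^2$, and let $q_{i+1}$ be the projection of $q_i-hg_i$ onto $\mathcal K$.

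Let $\hat\pi$ be the mixture of $\pi_1,\dots,\pi_N$ given by (F3). Its return is $\bar g=\frac1N\sum_i\bar g_i$, where $\bar g_i=\mu^\top V^{\pi_i,\tilde P}$.

Projections are non-expansive and $\|g_i\|\leqslant1$. For every $q\in\mathcal K$, we thus have $\|q_1-q\|^2\leqslant\Lambda$ and
$$\|q_{i+1}-q\|^2\leqslant\|q_i-q\|^2-2h\langle q_i-q,g_i\rangle+h^2 .$$
Summing over $i$ gives $\frac1N\sum_i\langle q_i-q,g_i\rangle\leqslant\sqrt{\Lambda/N}$. By (12) and the Cauchy–Schwarz inequality,
$$\rho(\bar g)\geqslant\inf_{q\in\mathcal K}\langle q,\bar g\rangle\geqslant\frac1N\sum_i\langle q_i,g_i\rangle-\sqrt{\frac\Lambda N}-\sqrt\Lambda\,\Big\|\frac1N\sum_i(g_i-\bar g_i)\Big\|.\tag{13}$$

The pair $(q_i,\pi_i)$ depends only on $S_1,\dots,S_{i-1}$. Hence the $g_i-\bar g_i$ are $L^2$-valued martingale differences of norm at most $1$, and the last norm in (13) has expectation at most $1/\sqrt N$. For the same reason, $\mathbf E\langle q_i,g_i\rangle=\mathbf E\langle q_i,\bar g_i\rangle$. Finally, the choice of $\pi_i$ and (12) give
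$$\langle q_i,\bar g_i\rangle=\sup_\pi\langle q_i,\mu^\top V^{\pi,\tilde P}\rangle\geqslant F^\rho(\mu)-\tau_\Lambda .$$
Taking expectations in (13) completes the proof. □

**Lemma B.2.** *Let $w=w(\rho)$ and $\sigma=w\operatorname{ess\,inf}+(1-w)\mathbb E$. Then $\rho\leqslant\sigma$. Moreover, there are numbers $\xi_m\to0$ such that $\rho(Y)\geqslant\sigma(Y)-\xi_m$ whenever $Y$ is the average of $m$ independent $[0,1]$-valued variables.*

*Proof.* Let $Y$ be bounded and non-constant, with essential infimum $\ell$ and mean $y$. Take $0<\delta<y-\ell$ and an event $A\subset\{Y\leqslant\ell+\delta\}$ of small probability $p>0$. The conditional means of $Y$ on $A$ and on its complement satisfy $y_A\leqslant\ell+\delta<y\leqslant y_{A^c}$. Therefore
$$\rho(Y)\leqslant\rho(\mathbb E[Y\mid\mathbb 1_A])=\varphi(p)\,y_A+(1-\varphi(p))\,y_{A^c}.$$
As $p\to0$, we have $y_{A^c}\to y$ and $\varphi(p)\to w$. Letting $p\to0$ and then $\delta\to0$ gives $\rho(Y)\leqslant\sigma(Y)$.

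Now let $Y$ be an average as in the statement, and put $\delta=m^{-1/3}$. By Chebyshev's inequality, the event $A=\{Y<y-\delta\}$ has probability at most $1/(4m\delta^2)\leqslant\delta$. Since $Y\geqslant y-\delta-(y-\ell)\mathbb 1_A$,
$$\rho(Y)\geqslant y-\delta-(y-\ell)\varphi(\delta)\geqslant\sigma(Y)-\big(\delta+\varphi(\delta)-w\big).$$
We take $\xi_m=\delta+\varphi(\delta)-w$. □

*Proof of Theorem 4.2.* The first case follows from (F1) and (F2). The criterion $(1-\lambda)\mathbb E+\lambda\mathrm{CVaR}_\alpha$ is represented by densities bounded by $\Lambda=1/(1-\alpha)$. Its explicit bound thus follows from Lemma B.1 with $\tau_\Lambda=0$.

From now on, assume that $\rho\notin\{\mathbb E,\operatorname{ess\,inf}\}$. Lemma B.2 shows that $\rho\neq\operatorname{ess\,sup}$ and $w<1$.

*Part I: $w=0$.* Choose $\Lambda$ with $\varphi(1/\Lambda)\leqslant\varepsilon/2$. By Lemma B.1, $\lceil16\Lambda/\varepsilon^2\rceil$ samples suffice for every $n$. By Theorem 3.2, $R^{\mathrm s}_\gamma(\rho)>0$. So at least one sample is needed when $\varepsilon<R^{\mathrm s}_\gamma(\rho)$ and $n$ is large.

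*Part II: the upper bound for $w>0$.* Let $\hat\mu$ be the empirical distribution of the samples, and choose a policy with regret at most $\varepsilon/2$ at $\hat\mu$. Since $\mathbf E\|\hat\mu-\mu\|_1\leqslant\sqrt{n/N}$, (11) shows that $\lceil4n/\varepsilon^2\rceil$ samples suffice.

*Part III: the lower bound for $w>0$.* Since $0<w<1$, the criterion $\sigma$ of Lemma B.2 is not in $\mathcal E$. Theorem 3.2 gives an sa-product instance $\mathsf M_0$, with $n_0$ states and discount factor $\gamma$, and a number $\beta_0>0$ such that every policy has $\sigma$-regret at least $2\beta_0$ for some initial distribution. Let $\mathcal N$ be a finite $\beta_0$-net, in $\ell_1$, of the initial distributions of $\mathsf M_0$. Put $\beta=\beta_0/|\mathcal N|$. By (11) applied to $\sigma$,
$$\frac1{|\mathcal N|}\sum_{\mu\in\mathcal N}\operatorname{Reg}^\sigma(\pi,\mu)\geqslant\beta\quad\text{for every policy $\pi$ of }\mathsf M_0.\tag{14}$$

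Form the disjoint union of $m=\lfloor n/n_0\rfloor$ copies of $\mathsf M_0$ with independent kernels. Transitions between copies have probability zero, and we give them reward $0$. This instance is sa-product, with convex support and $\operatorname{sp}(\mathsf M)=1$.

Draw $\mu^1,\dots,\mu^m$ independently and uniformly from $\mathcal N$. Let $\mu$ choose a copy $j$ uniformly and then a state of that copy from $\mu^j$. A policy $\pi$ on the union amounts to an arbitrary family of policies $\pi^j$ on the copies, and its return is the average of their $m$ independent returns. Since $\sigma$ commutes with such averages, Lemma B.2 gives
$$\operatorname{Reg}^\rho(\pi,\mu)\geqslant\operatorname{Reg}^\sigma(\pi,\mu)-\xi_m=\frac1m\sum_{j=1}^m\operatorname{Reg}^\sigma(\pi^j,\mu^j)-\xi_m .$$

Let $\pi=\hat\pi(S_1,\dots,S_N)$ with $N\leqslant m/2$. For each $j$, no sample falls in copy $j$ with probability at least $1-N/m\geqslant1/2$. Conditionally on this event, $\mu^j$ is uniform on $\mathcal N$ and independent of the samples. By (14), each term of the sum therefore has expectation at least $\beta/2$.

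The expected $\rho$-regret, averaged over $\mu$, is thus at least $\beta/2-\xi_m$. This exceeds $\beta/4$ for large $n$, so some fixed $\mu$ has expected regret above $\beta/4$. Hence $N_\gamma(\rho,n,\varepsilon)>\frac12\lfloor n/n_0\rfloor$ for all $\varepsilon\leqslant\beta/4$ and all large $n$. □
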